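\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\begin{center}
\Large Characterizing the truncated Mann-Whitney regression models\\ that are compatible with no treatment effect\\[0.4cm]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Regression models for the conditional Mann-Whitney effect are applied to survival data after truncation at a time horizon. We ask whether such a model can be true when the treatment does nothing and a continuous covariate is prognostic. Allowing every analytic link function and every transformation of the covariates, we prove that only two families of links are possible. One consists of shifted logarithmic links. The other is an exceptional family, a member of which is realized by a binomial cure model. In particular, the identity, logit and probit links are impossible. Moreover, no smooth link and no coding of the covariates fits a Cox or proportional odds model, with or without a treatment effect, as long as the risk ranges of the two groups overlap. One link serves at all horizons exactly when the cumulative risks are proportional, and it is then the log link. Finally, we show that the pseudo-observation estimator reports prognostic effects as treatment interactions, and we give a modification that removes this contribution. The interactions reported for the SUCCESS-A trial for grade, stage, nodal status and progesterone receptor status have the signs that prognosis alone would produce.
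\end{abstract}

\section{Introduction}

Let $T_1$ and $T_2$ be the event times of two independent patients, one from each group of a trial, with covariate values $z_1$ and $z_2$. For a study that ends at time $\tau$, \citet{dss} consider the truncated conditional Mann-Whitney effect
\[
\theta(z_1,z_2)=P\{\min(T_1,\tau)>\min(T_2,\tau)\mid z_1,z_2\}.
\]
They model it as $\mu(\beta_0+\bs\beta_1^\top z_1+\bs\beta_2^\top z_2)$, where $\mu$ is an inverse link function, and fit the model with two-sample pseudo-observations. The sum $\bs\beta_1+\bs\beta_2$ is interpreted as a treatment-covariate interaction.

A model used to detect treatment effects should be able to describe a trial in which there are none. We determine when this is so. To keep the answer from depending on how the covariates are coded, we study the larger model
\begin{equation}\label{eq:model}
\theta(z_1,z_2)=\mu\{a(z_1)+b(z_2)\},
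\end{equation}
where $a$ and $b$ are arbitrary real functions. It includes splines, dummy variables and all interactions among the covariates of one patient.

\medskip
\noindent{\em Motivation.} Without truncation, the question has an easy answer. Suppose that $h(T)=\ell(z)+\varepsilon$ in both groups, with $h$ increasing and $\varepsilon$ independent of $z$. Then $P(T_1>T_2\mid z_1,z_2)=\mu\{\ell(z_1)-\ell(z_2)\}$, where $\mu$ is the distribution function of the difference of two independent continuous errors. Every such transformation model therefore satisfies \eqref{eq:model}, and the Cox model does so with the logit link. One might expect truncation merely to change the link. We show that, for the usual transformation models, it leaves no link at all. The cause is the probability of a tie at $\tau$, which depends on the covariates of both patients. The same tie probability enters the estimated interactions.

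\medskip
\noindent{\em Related work.} The closest work is \citet{dss}, who derive the untruncated effect under a Cox model. They also compute the truncated effect for Weibull distributions and note that common links are then misspecified. They do not ask which links and distributions make the model true. For the untruncated relation to the Cox model, see also \citet{deneve}, and for its counterpart in choice theory, \citet{yellott}. Probabilistic index models \citep{thas} give ties the weight one half. The win ratio under proportional hazards does not depend on the horizon \citep{oakes}, and \citet{maowang} build a regression model on this property. Neither of these two estimands is subject to the obstruction studied here. The observation that a convenient model can exclude the null hypothesis is known in another setting as the null paradox of \citet{robins}.

Our proof reduces a functional equation to a bilinear identity by differentiation. This is a classical method \citep{aczel}, and relations of this general kind are studied in web geometry \citep{pereira}. We do not know of an earlier solution of the particular equation that arises here.

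\medskip
\noindent{\em Objective and structure of this paper.} Section~\ref{sec:one} classifies the solutions of \eqref{eq:model} at one horizon, and Section~\ref{sec:all} treats all horizons simultaneously. Section~\ref{sec:est} examines the pseudo-observation estimator, and Section~\ref{sec:data} applies the findings to the published SUCCESS-A estimates. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in Appendix~\ref{app:proofs}.

\section{Mann-Whitney regression when the groups share survival curves}

\subsection{One horizon}\label{sec:one}

If the treatment has no effect, the two groups have the same conditional survival functions. We need only that they share some of them.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(1.1)] There is a family of continuous survival functions $S(\cdot\mid z)$, $z\in\mathcal Z$, with $S(0\mid z)=1$, each of which occurs as a conditional survival function in both groups.
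\item[(1.2)] There is a path $z_\lambda\in\mathcal Z$, $\lambda\in[0,1]$, such that $\lambda\mapsto S(t\mid z_\lambda)$ is continuous for every $t$ and is not constant for $t=\tau$.
\item[(1.3)] The function $\mu$ is strictly monotone and twice continuously differentiable on an open interval.
\end{enumerate}
\end{assumption}

Under no treatment effect, $z$ is the covariate vector. In general, a shared curve may belong to different covariate values in the two groups. Since $a$ and $b$ are arbitrary, we may relabel these values by $z$. Condition (1.2) says that at least one continuous covariate affects survival at $\tau$; other covariates may be discrete. Condition (1.3) is weaker than Assumption 1.1 of \citet{dss}.

Write $s(z)=S(\tau\mid z)$, and abbreviate $s_j=s(z_j)$, with the same convention for other functions of $z$. We have $\theta(z_1,z_2)=-\int_0^\tau S(t\mid z_1)\,S(dt\mid z_2)$. A pair is tied exactly when both patients survive to $\tau$, so
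\begin{equation}\label{eq:key}
\theta(z_1,z_2)+\theta(z_2,z_1)=1-s_1s_2 .
\end{equation}
Before stating the main result, we give two situations in which \eqref{eq:model} holds.

\begin{example}[Mixtures of two survival curves]\label{ex:mix}
Let $S(t\mid z)=\{1-\pi(z)\}S^{(0)}(t)+\pi(z)S^{(1)}(t)$, where $S^{(0)}(\tau)\neq S^{(1)}(\tau)$. By bilinearity, both $\theta(z_1,z_2)-\theta(z_2,z_1)$ and $s_1-s_2$ are multiples of $\pi_1-\pi_2$. Hence the former equals $\rho(s_1-s_2)$ for a constant $\rho$. Together with \eqref{eq:key}, this gives
\begin{equation}\label{eq:I}
\theta(z_1,z_2)=\frac{1-\rho^2}{2}+\frac12(\rho+s_1)(\rho-s_2).
\end{equation}
If $\rho+s$ and $\rho-s$ each keep a strict sign, this is \eqref{eq:model} with a shifted logarithmic link. For proportional risks, $1-S(t\mid z)=\pi(z)H(t)$, direct integration gives $\theta=\frac12(1+s_1)(1-s_2)$. This is the case $\rho=1$, with the ordinary log link.
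\end{example}

\begin{example}[A binomial cure model]\label{ex:bin}
Let $w=w(z)\in(0,1)$. A patient is cured with probability $1/2$. Otherwise, draw $B\sim\mathrm{Bin}(2,w)$ and let the event time be uniform on $(B\tau/2,(B+1)\tau/2)$. The two halves of $(0,\tau)$ have probabilities $(1-w)^2/2$ and $w(1-w)$, and $s=(1+w^2)/2$. With $U=(1+w_1)(1-w_2)$,
\[
\theta(z_1,z_2)=\frac{(1-w_2)^2}{2}\Big\{1-\frac{(1-w_1)^2}{4}\Big\}+w_2(1-w_2)\,\frac{1+w_1}{2}=\frac U2-\frac{U^2}{8}.
\]
Thus \eqref{eq:model} holds with $a=\log(1+w)$, $b=\log(1-w)$ and $\mu(x)=e^x/2-e^{2x}/8$ for $x<\log 2$.
\end{example}

The main result says that these examples exhibit the only two possible forms.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} and model \eqref{eq:model} hold, and that $\mu$ is real-analytic. Then there are nonzero constants $K,\kappa$ such that one of the following holds on all of $\mathcal Z$.
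\begin{itemize}
\item[(I)] For some $\rho\in\mathbb R$,
\[
\mu(x)=\frac{1-\rho^2}{2}+Ke^{\kappa x},
\]
and $\theta$ is given by \eqref{eq:I}. The functions $e^{\kappa a}$ and $e^{\kappa b}$ are constant multiples of $\rho+s$ and $\rho-s$.
\item[(II)] For some $c>0$ and some function $w:\mathcal Z\to\mathbb R$,
\[
\mu(x)=\frac12-\frac{c^2}{2}\,(2-Ke^{\kappa x})^2
\]
and
\begin{equation}\label{eq:II}
s=c(1+w^2),\qquad \theta(z_1,z_2)=\frac12-\frac{c^2}{2}\,\{2-(1+w_1)(1-w_2)\}^2 .
\end{equation}
The functions $e^{\kappa a}$ and $e^{\kappa b}$ are constant multiples of $1+w$ and $1-w$.
\end{itemize}
Without analyticity, the same conclusions hold locally: for $x$ in an open interval, and on a subset $\mathcal Z_0$ of the path on which the values of $s$ form an open interval.
\end{theorem}

The model thus determines its own covariate coding. It also makes the Mann-Whitney effect an algebraic function of the two survival probabilities at $\tau$. The following consequences concern the specifications used in practice.

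\begin{corollary}\label{cor}
Model \eqref{eq:model} is false in each of the following situations.
\begin{itemize}
\item[(i)] Conditions (1.1) and (1.2) hold, and the link is the identity, logit, probit, complementary log-log or Cauchy link. The functions $a,b$ are arbitrary.
\item[(ii)] There is no treatment effect, Assumption~\ref{ass} holds with a line segment of covariate values as the path, the survival curves along this segment do not cross, and $a,b$ are affine. The link is arbitrary.
\item[(iii)] Group $j$ has survival functions $1-G\{h(t)-\ell_j(z)\}$, and the ranges of $\ell_1$ and $\ell_2$ share an open interval. Here $h:(0,\infty)\to\mathbb R$ is continuous and increasing with $h(0+)=-\infty$, and $G$ has a positive continuous density whose logarithm is not affine on any interval. The link satisfies (1.3), and $a,b$ are arbitrary.
\end{itemize}
\end{corollary}

Part (ii) concerns the model of \citet{dss} as stated. Part (iii) includes the Cox, proportional odds and normal transformation models, with any treatment effect and any interactions that leave the two ranges overlapping.

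\begin{remark}
For the identity link, a binary prognostic covariate already suffices. By \eqref{eq:key},
\[
\theta(z_1,z_2)+\theta(z_2,z_1)-\theta(z_1,z_1)-\theta(z_2,z_2)=\tfrac12(s_1-s_2)^2 .
\]
Every additive function therefore misses one of these four values by at least $(s_1-s_2)^2/8$.
\end{remark}

\begin{remark}
Shared curves are needed. For $z_1,z_2>0$, let group 1 have survival function $e^{-tz_1}$, and let group 2 have density $e^{-tz_2}/(2\tau)$ on $[0,\tau]$. Then $\theta=(2\tau)^{-1}\int_0^\tau e^{-t(z_1+z_2)}dt$ satisfies \eqref{eq:model} with a link of neither type.
\end{remark}

\subsection{All horizons}\label{sec:all}

A Cox model that holds up to time $\tau$ also holds up to every earlier time. We now require the same of \eqref{eq:model}. Let $\theta_t$ denote the effect truncated at $t$.

\begin{theorem}\label{thm:all}
Suppose that (1.1) holds and that (1.2) holds at every horizon $t\in(0,\tau)$. Let each $S(\cdot\mid z)$ have a positive continuous density on $(0,\tau)$. Assume that
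\[
\theta_t(z_1,z_2)=\mu_t\{a_t(z_1)+b_t(z_2)\},\qquad 0<t<\tau,
\]
where each $\mu_t$ is strictly monotone and real-analytic, and the dependence of $\mu_t,a_t,b_t$ on $t$ is arbitrary.
\begin{itemize}
\item[(i)] Case (I) holds at every horizon, and on $(0,\tau)$ the survival functions are mixtures of two fixed curves, as in Example~\ref{ex:mix}.
\item[(ii)] If $\mu_t=\mu$ does not depend on $t$, then $\mu(x)=Ke^{\kappa x}$ and $1-S(t\mid z)=\pi(z)H(t)$.
\end{itemize}
\end{theorem}

Example~\ref{ex:mix} supplies the converse of (ii), and the converse of (i) subject to the sign condition stated there. Proportional cumulative risks are therefore exactly the case in which one link serves at all horizons.

\section{Consequences for the pseudo-observation estimator}\label{sec:est}

A misspecified model may still estimate a useful summary, so we next examine what is estimated with the identity link. Let $\hat S_j$ be the Kaplan-Meier estimator in group $j$, let $\hat S_j^{(i)}$ omit patient $i$, and put $\tilde S_{ji}=n_j\hat S_j-(n_j-1)\hat S_j^{(i)}$. The estimator $(\hat\beta_0,\hat{\bs\beta}_1,\hat{\bs\beta}_2)$ of \citet{dss} is the least squares fit of
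\[
\tilde\theta_{ik}=-\int_0^\tau\tilde S_{1i}\,d\tilde S_{2k}
\]
on $(1,\bs Z_{1i},\bs Z_{2k})$ over all $n_1n_2$ pairs. We assume that the same covariates are used in both groups, that their empirical covariance matrices are nonsingular, and that no event time occurs in both groups. The tie-corrected prediction used in their data analysis is then
\[
\hat p(z)=\tfrac12\hat S_1(\tau)\hat S_2(\tau)+\hat\beta_0+(\hat{\bs\beta}_1+\hat{\bs\beta}_2)^\top z .
\]
Its correction term is the same for every patient. The correction can instead be made within each pair, as their Remark 1 does for uncensored ties:
\begin{equation}\label{eq:fix}
\tilde\theta^{\,\circ}_{ik}=\tilde\theta_{ik}+\tfrac12\tilde S_{1i}(\tau)\tilde S_{2k}(\tau).
\end{equation}
Let $\hat{\bs\beta}^\circ_1,\hat{\bs\beta}^\circ_2$ be the resulting slopes. Further, let $\bar S_j$ be the mean of the $\tilde S_{ji}(\tau)$, and let $\hat{\bs\gamma}_j$ be their least squares slope on $\bs Z_{ji}$. Thus $\hat{\bs\gamma}_j$ is the usual one-sample pseudo-observation estimate of the prognostic effects in group $j$ \citep{akr}.

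\begin{proposition}\label{prop}\leavevmode
\begin{itemize}
\item[(i)] In every such sample,
\begin{equation}\label{eq:decomp}
\hat{\bs\beta}_1+\hat{\bs\beta}_2=(\hat{\bs\beta}^\circ_1+\hat{\bs\beta}^\circ_2)-\tfrac12(\bar S_2\hat{\bs\gamma}_1+\bar S_1\hat{\bs\gamma}_2).
\end{equation}
Exchanging the group labels reverses the sign of the first term on the right and leaves the second unchanged.
\item[(ii)] Let both groups be independent random samples from the same distribution of $(T,\bs Z)$, with continuous conditional survival functions and no censoring before $\tau$. Suppose that $\bs\Sigma=\mathrm{var}(\bs Z)$ is finite and nonsingular. Put $\bar s=\mathrm E\,s(\bs Z)$ and $\bs\gamma=\bs\Sigma^{-1}\mathrm{cov}\{\bs Z,s(\bs Z)\}$. Then, as $\min(n_1,n_2)\to\infty$,
\[
\hat{\bs\beta}_1+\hat{\bs\beta}_2\stackrel p\to-\bar s\,\bs\gamma,\qquad
\hat p(z)\stackrel p\to\tfrac12-\bar s\,\bs\gamma^\top(z-\mathrm E\bs Z),\qquad
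\hat{\bs\beta}^\circ_1+\hat{\bs\beta}^\circ_2\stackrel p\to\bs 0 .
\]
\end{itemize}
\end{proposition}

By (ii), in a large trial of an inert treatment, patients whose linear prognostic score is worse than average appear to benefit from whichever group is labeled 1. Part (i) holds under any censoring pattern. It also shows that $\hat{\bs\beta}^\circ_1+\hat{\bs\beta}^\circ_2$ is distributed symmetrically about zero whenever the two samples are exchangeable.

\section{Implications for the analysis of the SUCCESS-A study}\label{sec:data}

\citet{dss} use $\hat{\bs\beta}_1+\hat{\bs\beta}_2$ and $\hat p$ to identify breast cancer patients who benefit from adding gemcitabine to chemotherapy. They take $\tau=5.5$ years and report a correction term of $0.3632$. Ignoring tied event times, this corresponds to $\bar s\approx0.85$. Table~\ref{tab} divides five of their estimates by $-\bar s$. The result is the prognostic effect that would generate each estimate if the treatment did nothing.

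\begin{table}[ht]
\centering
\caption{Reported interactions, and the adjusted differences in disease-free survival at $\tau$ that would produce them under no treatment effect.}\label{tab}
\vspace{2mm}
\begin{tabular}{lrr}
\hline
Comparison & Reported estimate & Implied survival difference\\
\hline
Grade G2 vs.\ G1 & $0.0698$ & $-0.08$\\
Grade G3 vs.\ G1 & $0.1249$ & $-0.15$\\
Stage pT4 vs.\ pT1 & $0.1324$ & $-0.16$\\
Nodal status pN0 vs.\ pN+ & $-0.1045$ & $+0.12$\\
Receptor status PR+ vs.\ PR$-$ & $-0.0542$ & $+0.06$\\
\hline
\end{tabular}
\end{table}

All five signs agree with the established prognostic direction of these factors. The estimates therefore cannot, by themselves, be read as evidence that gemcitabine helps high-risk patients. The data are not public, and we have not evaluated the two terms of \eqref{eq:decomp}, so we make no claim that interactions are absent. Refitting with \eqref{eq:fix} would separate the two terms.

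\section{Discussion}\label{sec:disc}

When the groups share a continuum of survival curves with varying survival at $\tau$, the truncated regression model has only the two forms in Theorem~\ref{thm:main}. Flexible coding of the covariates does not help, and a constant tie correction only shifts the link. The model should therefore be regarded as a working model, and its coefficients judged by their limits.

If ties are given weight $\omega$, the right-hand side of \eqref{eq:key} becomes $1-(1-2\omega)s_1s_2$. After rescaling, this is the same functional equation for every $\omega\ne\frac12$. The weight $\frac12$, implemented by \eqref{eq:fix}, is the only one that removes it. With this weight, the mixtures of Example~\ref{ex:mix} satisfy an additive model with the identity link at every horizon.

We have assumed continuous event times and have not classified the models with additional ties before $\tau$. The analogue of Theorem~\ref{thm:all} for $\omega=\frac12$ also remains open.

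\appendix
\section*{Appendix}
\section{Mathematical proofs}\label{app:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Put $\nu=1-2\mu$. Equations \eqref{eq:model} and \eqref{eq:key} give
\begin{equation}\label{eq:fe}
\nu(a_1+b_2)+\nu(b_1+a_2)=2s_1s_2,\qquad\text{and in particular}\qquad \nu(a+b)=s^2 .
\end{equation}

\smallskip
\noindent{\em Step 1: locally, $a$ and $b$ are smooth functions of $s$.}
For fixed $z$, the function $\lambda\mapsto\theta(z_\lambda,z)$ is continuous by dominated convergence. By \eqref{eq:key}, so is $\lambda\mapsto\theta(z,z_\lambda)$. Since $\mu^{-1}$ is continuous, $a$ and $b$ are continuous along the path, and we regard them as functions of $\lambda$.

The function $m=a+b$ is not constant, so its range has a nonempty interior $M$. Each value in $M$ is attained at a point $\lambda_0$ where $m$, and hence $s$, is not locally constant: take a boundary point of the level set. At such a point $s>0$. If $\nu$ were affine on $M$, then \eqref{eq:fe} would give $s(\lambda)^2+s(\lambda_0)^2=2s(\lambda)s(\lambda_0)$ near $\lambda_0$, so $s$ would be locally constant. Hence $\nu''\neq0$ on a subinterval of $M$, and we can choose $\lambda_0$ such that $\nu'\nu''\ne0$ at $m(\lambda_0)$.

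We supplement $\nu(a+b)=s^2$ by a second equation. If $a-b$ is constant near $\lambda_0$, we use this constancy. Otherwise we choose $\lambda_1$ close to $\lambda_0$ with $(a-b)(\lambda_1)\neq(a-b)(\lambda_0)$ and use
\[
\nu\{a+b(\lambda_1)\}+\nu\{b+a(\lambda_1)\}=2s\,s(\lambda_1).
\]
At $\lambda_0$, the two arguments of $\nu$ are distinct and close to $m(\lambda_0)$, so $\nu'$ takes different values at them. In either case, the Jacobian of the two equations with respect to $(a,b)$ is nonsingular. By the implicit function theorem, $a$ and $b$ are $C^2$ functions of $s$ near $\lambda_0$. There, the values of $s$ cover an open interval.

Using $\log s$ as the variable, we obtain $C^2$ functions $a,b$ on an open interval $I$ with
\[
\nu\{a(x)+b(y)\}+\nu\{b(x)+a(y)\}=2e^{x+y},\qquad x,y\in I .
\]
In Steps 2--5, the subscripts 1 and 2 denote evaluation at $x$ and $y$. We shrink $I$ when needed.

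\smallskip
\noindent{\em Step 2: a bilinear identity.}
Let $q=a'$, $p=b'$, $u=a_1+b_2$ and $v=b_1+a_2$. Applying $\partial_x$, $\partial_y$ and $\partial_x\partial_y$ gives
\begin{equation}\label{eq:der}
\nu'(u)q_1+\nu'(v)p_1=\nu'(u)p_2+\nu'(v)q_2=\nu''(u)q_1p_2+\nu''(v)p_1q_2=2e^{x+y}.
\end{equation}
Setting $x=y$ shows that $p+q\ne0$ and $pq\ne0$. Thus $r=q/p$ avoids $0$ and $-1$.

If $r\equiv1$, then $u=v$ and $\log\nu(u)=x+y$. The mixed derivative gives $(\log\nu)''(u)=0$. This is case (I) with $\rho=0$.

Otherwise, put
\[
X=q_1-p_2,\qquad Y=q_2-p_1,\qquad \Delta=q_1q_2-p_1p_2,
\]
and shrink $I$ so that $r\ne1$ on $I$ and $Y\Delta\ne0$ on $I^2$. Solving the first-order equations in \eqref{eq:der} gives $\nu'(u)=2e^{x+y}Y/\Delta$. The operator $p_2\partial_x-q_1\partial_y$ annihilates $u$. Applying it to $\log|\nu'(u)|$ yields
\[
0=-X-\frac{p_2p_1'+q_1q_2'}{Y}-\frac{p_2(q_1'q_2-p_1'p_2)-q_1(q_1q_2'-p_1p_2')}{\Delta}.
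\]
Since $\Delta-Yp_2=q_2X$ and $\Delta-Yq_1=p_1X$, multiplication by $-Y\Delta$ gives
\begin{equation}\label{eq:mid}
XY\Delta+X(p_2q_2p_1'+p_1q_1q_2')+Y(p_2q_2q_1'+p_1q_1p_2')=0 .
\end{equation}
Define $\xi,\eta,\zeta$ by
\begin{equation}\label{eq:def}
q'/q=1+p\xi,\qquad p'/p=1+q\eta,\qquad \zeta=q\eta-p\xi=-r'/r .
\end{equation}
Direct expansion shows that
\[
XY\Delta+Xp_1q_2(q_1+p_2)+Yp_2q_1(q_2+p_1)=q_1^2q_2^2-p_1^2p_2^2 .
\]
Substituting \eqref{eq:def} in \eqref{eq:mid} and dividing by $p_1q_1p_2q_2$ therefore gives
\[
r_1r_2-(r_1r_2)^{-1}+X(\eta_1+\xi_2)+Y(\xi_1+\eta_2)=0 .
\]
With the notation $f\odot g=f_1g_2+f_2g_1$, this reads
\begin{equation}\label{eq:bil}
\tfrac12(r+r^{-1})\odot(r-r^{-1})+q\odot\xi-p\odot\eta+1\odot\zeta=0 .
\end{equation}

After a basis is chosen for the span of the functions involved, $\odot$ becomes multiplication of linear forms in a polynomial ring. We use three consequences.
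\begin{itemize}
\item[(a)] If $f\odot g=0$, then $f=0$ or $g=0$. The same holds in any quotient space.
\item[(b)] If $f\odot g$ is a nonzero constant, then $f$ and $g$ are constant, by unique factorization.
\item[(c)] If $e^{(1)},e^{(2)},e^{(3)}$ are linearly independent and $\sum_i e^{(i)}\odot f^{(i)}=0$, then $f^{(i)}=\sum_jk_{ij}e^{(j)}$ with $k_{ij}=-k_{ji}$. This symmetric version of Cartan's lemma follows by extending the $e^{(i)}$ to a basis and comparing coefficients.
\end{itemize}

\noindent{\em Step 3: all functions are rational in $r$.}
Suppose that $r$ is constant. Then $\zeta=0$ and $\xi=r\eta$, so \eqref{eq:bil} and $r^2\neq 1$ give $p\odot\eta=-(1+r^{-2})$. By (b), $p$ and $\eta$ are constant. Then $q\eta=-1$ by \eqref{eq:def}, so $2/r=1+r^{-2}$ and $r=1$, a contradiction. We may therefore assume $r'\neq0$ on $I$.

Reduce \eqref{eq:bil} modulo the span of $1,p,q$. By (a), there are $\epsilon\in\{1,-1\}$ and real constants $c_0,c_1,c_2$ with
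\[
r+\epsilon/r=c_0+c_1p+c_2q .
\]
If both signs are possible, we take $\epsilon=1$. As $r$ is not constant, $(c_1,c_2)\ne(0,0)$. Hence
\begin{equation}\label{eq:pq}
p=\frac{L(r)}{r(c_1+c_2r)},\qquad q=rp,\qquad L(r)=r^2-c_0r+\epsilon .
\end{equation}
Identities between rational functions that hold on an interval of $r$ hold identically, so we may compare their poles. The function $p$ has a pole at $r=0$, where it dominates $q$ and $1$. The function $q$ is unbounded at infinity. Thus $q,p,1$ are linearly independent.

Put $D=r-\epsilon/r$. Then \eqref{eq:bil} becomes
\[
q\odot(\xi+\tfrac12c_2D)+p\odot(-\eta+\tfrac12c_1D)+1\odot(\zeta+\tfrac12c_0D)=0 .
\]
By (c), there are constants $k_1,k_2,k_3$ with
\begin{equation}\label{eq:xez}
\xi=-\tfrac12c_2D+k_3p+k_2,\quad
\eta=\tfrac12c_1D+k_3q-k_1,\quad
\zeta=-\tfrac12c_0D-k_2q-k_1p .
\end{equation}
With $k=k_2-k_1$, the relation $\zeta=q\eta-p\xi$ becomes
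\begin{equation}\label{eq:C}
\tfrac12D\,\{c_0+(c_1r+c_2)p\}+k_3(r^2-1)p^2+k(r-1)p=0 .
\end{equation}

\smallskip
\noindent{\em Step 4: there are two possibilities for $L$.}
Suppose that $c_1=0$. At $r=0$, the first term of \eqref{eq:C} has a pole of order 3. The second has a pole of order 4 or vanishes identically, and the third has a pole of order at most 2. This is impossible. If $c_2=0$, the same orders occur at infinity. Hence $c_1c_2\ne0$. Comparing the coefficients of $r^{-2}$ at zero gives $k_3=-c_1c_2/2\neq0$.

We claim that $c_1=c_2$. Let $r_0=-c_1/c_2$, and suppose first that $L(r_0)\ne0$. Then $p$ has a simple pole at $r_0$. If $r_0\ne\pm1$, only the second term of \eqref{eq:C} has a double pole there. If $r_0=1$, then $c_1r+c_2=c_1(r-1)$, and only the second term has a pole there. Hence $r_0=-1$.

Now suppose that $L(r_0)=0$. Then $q=r/c_2+\epsilon/c_1$ and $p=1/c_2+\epsilon/(c_1r)$. Both $r$ and $1/r$ lie in the span of $1,p,q$, so $\epsilon=1$ by our convention. It follows that $c_0=r_0+1/r_0\neq0$ and $c_1r+c_2=-2k_3rp$. The terms of \eqref{eq:C} containing $p^2$ now cancel, leaving $c_0(r+1)+2kq=0$. Thus $q$ is a multiple of $r+1$, and again $c_1=c_2$.

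Multiplying $a$ and $b$ by $c_1$ and rescaling the argument of $\nu$, we may assume $c_1=c_2=1$. Then $k_3=-\frac12$ and $c_0+(r+1)p=r+\epsilon/r$. Multiplication of \eqref{eq:C} by $2r^2(r+1)/(r-1)$ gives
\[
(r+1)^2(r^2+1)=L(r)\,\{L(r)-2kr\}.
\]
The left-hand side has just two real monic quadratic divisors. Therefore $\epsilon=1$, and either
\begin{equation}\label{eq:two}
L=(r+1)^2,\ c_0=-2,\ k=1\qquad\text{or}\qquad L=r^2+1,\ c_0=0,\ k=-1 .
\end{equation}

\smallskip
\noindent{\em Step 5: integration.}
By \eqref{eq:def} and the chain rule,
\[
1+q\eta=-\frac{\zeta r}{p}\,\frac{dp}{dr}.
\]
As $r\to\infty$, we have $\zeta=O(r)$, $p\to1$ and $dp/dr=O(r^{-2})$, so the right-hand side is bounded. Since $q=r-(c_0+1)+O(1/r)$, it follows that $\eta\to0$. By \eqref{eq:xez}, this means $k_1=(c_0+1)/2=-k/2$. Hence $k_2=k/2$ and
\[
\zeta=-\tfrac12c_0D-\tfrac12k(q-p).
\]
In the first case of \eqref{eq:two}, $q-p=D$. In both cases, therefore, $\zeta=(q-p)/2$, that is, $r'=q(1-r)/2$.

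Put $w=(1+r)/(1-r)$. Then
\[
(\log|1+w|)'=\frac{r'}{1-r}=\frac q2,\qquad(\log|1-w|)'=\frac{r'}{r(1-r)}=\frac p2 .
\]
Undoing the rescaling, we obtain nonzero constants $K_1,K_2,\kappa$ with
\begin{equation}\label{eq:AB}
1+w=K_1e^{\kappa a},\qquad 1-w=K_2e^{\kappa b}.
\end{equation}
In the first case of \eqref{eq:two}, $(\log|w|)'=q/(1+r)=1$. Thus $s=e^x=\rho w$ for some $\rho\ne0$. In the second case, $\{\log(1+w^2)\}'=q(1+r)/(1+r^2)=1$. Thus $s=c(1+w^2)$ for some $c>0$.

Since $\nu(m)=s^2$ and $1-w^2=K_1K_2e^{\kappa m}$, we get, respectively,
\begin{equation}\label{eq:nu}
\nu(m)=\rho^2(1-K_1K_2e^{\kappa m})\qquad\text{or}\qquad\nu(m)=c^2(2-K_1K_2e^{\kappa m})^2
\end{equation}
on the open interval $(a+b)(I)$. Shrink $I$ once more so that $a_1+b_2$ stays in this interval. Then \eqref{eq:AB} and \eqref{eq:nu} give \eqref{eq:I} or \eqref{eq:II}. This proves the local statement, with $\mathcal Z_0$ the set of path points near $\lambda_0$ for which $\log s\in I$.

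\smallskip
\noindent{\em Step 6: extension to $\mathcal Z$.}
If $\mu$ is analytic, the formula for $\nu$ holds on its whole domain. In the case $\rho=0$, the function $\nu$ is a positive exponential. The two summands in \eqref{eq:fe} then have product $s_1^2s_2^2$ and sum $2s_1s_2$. Both therefore equal $s_1s_2$, which is (I).

In the other cases, take any $z\in\mathcal Z$ and put $A=K_1e^{\kappa a(z)}$ and $B=K_2e^{\kappa b(z)}$. Pair $z$ with the points of $\mathcal Z_0$ in \eqref{eq:fe}. For all $w$ in an interval, this gives, respectively,
\begin{align*}
\rho\{2-A(1-w)-B(1+w)\}&=2s(z)\,w,\\
c\big[\{2-A(1-w)\}^2+\{2-B(1+w)\}^2\big]&=2s(z)(1+w^2).
\end{align*}
The first identity yields $A+B=2$ and $\rho(A-B)=2s(z)$, which is (I). The second yields
\[
(2-A)^2+(2-B)^2=A^2+B^2=2s(z)/c .
\]
Hence $A+B=2$, and $w(z)=A-1$ gives (II). This function $w$ is continuous along the path, because $a$ is. \hfill\qed

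\bigskip
The next lemma is used for both Corollary~\ref{cor} and Theorem~\ref{thm:all}. Write $f=-\partial_tS$.

\begin{lemma}\label{lem}
Let $J$ be an open interval on which $f(t\mid z)>0$ and
\[
\partial_t\theta_t(z_1,z_2)=S(t\mid z_1)f(t\mid z_2).
\]
Suppose that, at each $t\in J$, condition (1.2) holds and $\theta_t$ has the form \eqref{eq:I} or \eqref{eq:II}. In the latter case, let $w$ be continuous along every path on which the survival functions vary continuously. Then \eqref{eq:I} holds at every $t\in J$, and $f(t\mid\cdot)$ is an affine function of $S(t\mid\cdot)$.
\end{lemma}

\begin{proof}
Let $N_t(z_1,z_2)=\theta_t(z_1,z_2)-\theta_t(z_2,z_1)$ and
\[
C_t=N_t(z_1,z_2)+N_t(z_2,z_3)+N_t(z_3,z_1).
\]
Under \eqref{eq:I}, $N_t=\rho(s_1-s_2)$ and $C_t=0$. Under \eqref{eq:II}, $N_t=2c^2(w_1-w_2)(1+w_1w_2)$ and
\[
C_t=2c^2(w_1-w_2)(w_2-w_3)(w_1-w_3).
\]
Suppose that \eqref{eq:II} holds at $t_0$. Then $C_{t_0}\neq0$ for some triple, so by continuity \eqref{eq:II} holds at all $t$ near $t_0$. Let $W_t(z_1,z_2)=c\{2-(1+w_1)(1-w_2)\}$, with the $c$ and $w$ belonging to $t$. This kernel has rank at most 2, is positive on the diagonal, and satisfies $W_t^2=1-2\theta_t$.

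Choose a subpath on which $w$ is not constant at time $t_0$ and $W_{t_0}>0$ for all pairs. For $t<t_0$ near $t_0$, we have $W_t^2\ge W_{t_0}^2>0$ on this subpath. Continuity along the path gives $W_t=(1-2\theta_t)^{1/2}$ there.

Take five points of the subpath with distinct values of $w$ at $t_0$. The left derivative at $t_0$ of the matrix $\{W_t(z_i,z_k)\}$ is a limit of matrices of rank at most 4, so it is singular. Its entries are
\[
-\frac{S(t_0\mid z_i)\,f(t_0\mid z_k)}{c\,\{2-(1+w_i)(1-w_k)\}} .
\]
However, Cauchy's formula
\[
\det\Big(\frac1{1-x_iy_k}\Big)=\frac{\prod_{i<k}(x_i-x_k)(y_i-y_k)}{\prod_{i,k}(1-x_iy_k)}
\]
shows that this matrix is nonsingular. This contradiction excludes \eqref{eq:II}.

Hence $C_t=0$ on $J$. The derivative $\partial_tC_t$ is the determinant with rows $(1,S(t\mid z_i),f(t\mid z_i))$, $i=1,2,3$. It vanishes for all triples, and $S(t\mid\cdot)$ is not constant. This proves the last claim.
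\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor}.}
(i) These inverse links are analytic on $\mathbb R$ and are linear or bounded. Those in (I) and (II) grow exponentially in one direction.

(ii) Apply the local statement of Theorem~\ref{thm:main}. Except in case (I) with $\rho=0$, equation \eqref{eq:AB} gives $K_1e^{\kappa a}+K_2e^{\kappa b}=2$ at infinitely many points of the segment. Since $a$ and $b$ are affine, this holds on the whole segment. Linear independence of distinct exponentials then makes $a$ and $b$ constant there. So $s$ is constant, a contradiction.

If $\rho=0$, choose $z_1,z_2\in\mathcal Z_0$ with $s_1>s_2>0$. As the curves do not cross,
\[
\theta(z_1,z_2)\ge\theta(z_2,z_2)=\tfrac12(1-s_2^2)>\tfrac12(1-s_1s_2),
\]
which contradicts \eqref{eq:I}.

(iii) Let $g=G'$, and index the shared curves by $x=h(\tau)-\ell$. Then $s=1-G(x)$ is strictly monotone, and
\[
\theta(x_1+t,x_2+t)=\int_{-\infty}^t\{1-G(x_1+u)\}\,g(x_2+u)\,du .
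\]
By the local statement of Theorem~\ref{thm:main}, \eqref{eq:I} or \eqref{eq:II} holds on an open interval of $x$, with $w$ continuous. The display identifies a common shift of $x_1,x_2$ with a change of horizon on the transformed time scale. Lemma~\ref{lem} therefore applies to the family $1-G(x+t)$, for small $|t|$ and $x$ in a smaller interval. It shows that $g$ is an affine function of $G$ on an interval. There $g'$ is a constant multiple of $g$, so $\log g$ is affine, contrary to assumption. \hfill\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:all}.}
(i) By Theorem~\ref{thm:main} and Lemma~\ref{lem}, case (I) holds at every $t$, and $\partial_tS(t\mid\cdot)$ is an affine function of $S(t\mid\cdot)$. Hence
\[
\frac{S(t\mid z)-S(t\mid z_2)}{S(t\mid z_1)-S(t\mid z_2)}
\]
has derivative zero wherever its denominator is nonzero. The two-dimensional span of $1$ and $S(t\mid\cdot)$ is thus locally constant in $t$, and so constant on $(0,\tau)$. Choose a basis $1,\pi$ of it with $\inf\pi=0$ and $\sup\pi=1$. Then $S=(1-\pi)S^{(0)}+\pi S^{(1)}$. The functions $S^{(0)},S^{(1)}$ are both limits and affine combinations of members of the family. They are therefore continuous survival curves on $(0,\tau)$.

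(ii) The link determines $\rho_t^2$. Also, $\rho_t=N_t(z_1,z_2)/\{S(t\mid z_1)-S(t\mid z_2)\}$ wherever the denominator is nonzero, so $\rho_t$ is continuous. Hence $\rho_t=\rho$ is constant. Differentiating $N_t=\rho\{S(t\mid z_1)-S(t\mid z_2)\}$ gives
\[
f(t\mid z_1)\{\rho-S(t\mid z_2)\}=f(t\mid z_2)\{\rho-S(t\mid z_1)\}.
\]
If $\rho-S(t\mid z)$ vanished for one $z$, it would vanish for all $z$, contrary to (1.2). Its logarithmic derivative is therefore defined and does not depend on $z$. Thus $\rho-S(t\mid z)=\pi(z)H(t)$ for some nonconstant function $\pi$. Letting $t\downarrow0$ gives $\rho-1=\pi(z)H(0+)$ for all $z$, which forces $\rho=1$. \hfill\qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop}.}
(i) On the full grid of pairs, the centered covariates of group 1 are orthogonal to those of group 2. Hence $\hat{\bs\beta}_1$ is the slope of the row means of $(\tilde\theta_{ik})$ on $\bs Z_{1i}$, and $\hat{\bs\beta}_2$ is the slope of the column means on $\bs Z_{2k}$. The term added in \eqref{eq:fix} has row means $\frac12\bar S_2\tilde S_{1i}(\tau)$ and column means $\frac12\bar S_1\tilde S_{2k}(\tau)$. This proves \eqref{eq:decomp}.

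The curves $\tilde S_{1i}$ and $\tilde S_{2k}$ start at 1 and have no common jump. Integration by parts gives
\[
-\int_0^\tau\tilde S_{1i}\,d\tilde S_{2k}-\int_0^\tau\tilde S_{2k}\,d\tilde S_{1i}=1-\tilde S_{1i}(\tau)\tilde S_{2k}(\tau).
\]
Exchanging the labels therefore replaces $\tilde\theta^{\,\circ}_{ik}$ by $1-\tilde\theta^{\,\circ}_{ik}$, and $(\hat{\bs\beta}^\circ_1,\hat{\bs\beta}^\circ_2)$ by $(-\hat{\bs\beta}^\circ_2,-\hat{\bs\beta}^\circ_1)$. The second term of \eqref{eq:decomp} is symmetric in the labels.

(ii) Here $\tilde S_{ji}(t)=1\{T_{ji}>t\}$ for $t\le\tau$, so $\tilde\theta_{ik}$ is an indicator with conditional mean $\theta(\bs Z_{1i},\bs Z_{2k})$. Let $\bs Z'$ be an independent copy of $\bs Z$. The weak law of large numbers for two-sample $U$-statistics gives
\[
\hat{\bs\beta}_1\stackrel p\to\bs\Sigma^{-1}\mathrm{cov}\{\bs Z,\theta(\bs Z,\bs Z')\},\qquad
\hat{\bs\beta}_2\stackrel p\to\bs\Sigma^{-1}\mathrm{cov}\{\bs Z,\theta(\bs Z',\bs Z)\}.
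\]
By \eqref{eq:key}, these limits sum to $-\bar s\bs\gamma$, and the mean of all $\tilde\theta_{ik}$ tends to $(1-\bar s^2)/2$. Hence
\[
\hat\beta_0\stackrel p\to\tfrac12(1-\bar s^2)+\bar s\,\bs\gamma^\top\mathrm E\bs Z .
\]
Since $\hat S_j(\tau)=\bar S_j\stackrel p\to\bar s$, the limit of $\hat p(z)$ follows. The last claim follows from \eqref{eq:decomp} and $\hat{\bs\gamma}_j\stackrel p\to\bs\gamma$. \hfill\qed

\begin{thebibliography}{99}
\bibitem[Acz\'el(1966)]{aczel} Acz\'el, J. (1966). {\em Lectures on Functional Equations and Their Applications}. Academic Press.
\bibitem[Andersen et al.(2003)]{akr} Andersen, P.~K., Klein, J.~P. and Rosth{\o}j, S. (2003). Generalised linear models for correlated pseudo-observations, with applications to multi-state models. {\em Biometrika} 90, 15--27.
\bibitem[De Neve and Gerds(2020)]{deneve} De Neve, J. and Gerds, T.~A. (2020). On the interpretation of the hazard ratio in Cox regression. {\em Biometrical Journal} 62, 742--750.
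\bibitem[Dobler et al.(2026)]{dss} Dobler, D., Schenk, A. and Schmid, M. (2026). Estimating conditional Mann-Whitney effects using pseudo-observation-based regression. arXiv:2601.15880.
\bibitem[Mao and Wang(2021)]{maowang} Mao, L. and Wang, T. (2021). A class of proportional win-fractions regression models for composite outcomes. {\em Biometrics} 77, 1265--1275.
\bibitem[Oakes(2016)]{oakes} Oakes, D. (2016). On the win-ratio statistic in clinical trials with multiple types of event. {\em Biometrika} 103, 742--745.
\bibitem[Pereira and Pirio(2015)]{pereira} Pereira, J.~V. and Pirio, L. (2015). {\em An Invitation to Web Geometry}. Springer.
\bibitem[Robins and Wasserman(1997)]{robins} Robins, J.~M. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. In {\em Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence}, 409--420.
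\bibitem[Thas et al.(2012)]{thas} Thas, O., De Neve, J., Clement, L. and Ottoy, J.-P. (2012). Probabilistic index models. {\em Journal of the Royal Statistical Society, Series B} 74, 623--671.
\bibitem[Yellott(1977)]{yellott} Yellott, J.~I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. {\em Journal of Mathematical Psychology} 15, 109--144.
\end{thebibliography}

\end{document}
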